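# Second-Order History Forgetting in Auto-Regressive Video Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) bound the KL error of an Auto-Regressive Video Diffusion Model (AR-VDM) by initialization, score and discretization errors, plus a conditional mutual information that measures *history forgetting*. We show that this last term admits a quadratic improvement when frames are denoised at staggered noise levels, as in FIFO-Diffusion. For $L$-smooth videos and $L$-Lipschitz networks, the frames with noise level at most $\tau$ can be counted as clean memory. This costs $\tilde O(dL^2\tau^2)$ per $d$-dimensional frame, whereas the mutual information can charge $dL\tau$. The discretization error also becomes second order, for both long videos and short clips. We prove that the new forgetting rate is optimal up to one logarithm. We also prove that, without a condition on the network, the first-order rate is attained in KL divergence at arbitrarily small score error. In total variation, the improved forgetting rate holds for arbitrary networks with sliding references.

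## 1 Introduction

AR-VDMs produce a long video by denoising a short window of frames, emitting the oldest ones, and sliding forward. Two errors are specific to this design. *History forgetting* occurs because emitted frames leave the network's input. *Temporal degradation* occurs because each step inherits the errors of earlier steps.

Wang et al. (2025) analyzed both errors in a framework called `Meta-ARVDM`. Their main theorem charges the $k$-th auto-regressive (AR) step the forgetting error
$$\mathrm{HF}_k=I(\texttt{Output}_k;\texttt{Past}_k\mid\texttt{Input}_k).$$
This term remains even with exact scores and infinitely many denoising steps. However, it comes from comparing all the noisy intermediate frames, while the quantity of interest is the law of the clean video. Their upper and lower bounds for forgetting also do not match. It is therefore natural to ask how much of $\mathrm{HF}_k$ the clean video really pays.

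We show that it can pay far less. Suppose each AR step emits a block of dimension $D$, and the first $m$ blocks of the window have noise level at most $\tau$. Our contributions are as follows.

- **A second-order error bound.** Theorem 1 conditions the mutual information on $m$ additional clean blocks, which the network never sees, at a cost of $DL^2\tau^2\log\frac1{L\tau}$ per step. The sampler is unchanged, and the reference sets are arbitrary. The theorem also makes the discretization error quadratic in the step size. For FIFO-Diffusion with window $w$ on a smooth Markov video of fixed order, the two errors together fall from $\tilde O(d/w)$ to $\tilde O(d/w^2)$ per frame.

- **Matching lower bounds.** Theorem 2 gives a stationary video for which $\mathrm{HF}_k$ is of order $DL\tau$ on average, while the true error per step is of order $DL^2\tau^2$, up to the logarithm. On the same video, a non-Lipschitz network with arbitrarily small score error pays order $DL\tau$. The order of history forgetting therefore depends on the regularity of the network.

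## 2 Related Work

**Auto-Regressive Video Models.** Staggered noise levels are used in FIFO-Diffusion (Kim et al., 2024) and Rolling Diffusion (Ruhe et al., 2024). The closest result to ours is the main theorem of Wang et al. (2025), which is, to our knowledge, the best general bound for these samplers. Huang et al. (2025) analyze diffusion models that finish one block before starting the next, and Cao et al. (2026) study sequential generation with a truncated history. Su et al. (2026) treat temporally local scores when all frames share one noise level. Our gain comes from denoising neighbouring frames at overlapping times and different levels, which these three works do not consider.

**Error Analyses of Diffusion Samplers.** Comparing path laws gives first-order KL bounds (Chen et al., 2023; Benton et al., 2024). Second-order discretization bounds are already known for non-auto-regressive samplers (Jain and Zhang, 2025; Jiao et al., 2025; Zhang et al., 2025), and we claim no new rate in that setting. Giapitzakis et al. (2026) go beyond path laws to attenuate score errors made at high noise. The error that we attenuate occurs at low noise.

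Our proof shifts the comparison process before applying Girsanov's theorem. This idea comes from Arnaudon et al. (2006) and the shifted composition method of Altschuler and Chewi (2024). Zhang et al. (2025) apply it to diffusion samplers with Lipschitz networks. Building up a deterministic shift in advance appears in Wang (2014), and steering towards a gradually revealed target appears in Bank et al. (2017). Our new ingredient is that the displacement caused by forgetting is predictable in a staggered window, so it can be compensated before it occurs.

## 3 Preliminaries: Video Diffusion Models

We group the frames, each of dimension $d$, into blocks $X_1,X_2,\dots$ of $\Delta$ frames, so that $D=\Delta d$. Each block follows the forward process
$$\mathrm dX_i^t=-\tfrac12X_i^t\,\mathrm dt+\mathrm d\beta_i^t,\qquad X_i^0=X_i,\qquad t\in[0,T].$$
The Brownian motions are independent of each other and of the video. We call $t$ the noise level.

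A random vector is *$L$-smooth* if it has a positive density $\pi$ whose score $\nabla\log\pi$ is $L$-Lipschitz. Throughout, $T\ge1$ and $L\ge1$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $X_A$, $X_{i:j}$ and $X_{<k}$ for collections of blocks, and omit nonpositive indices.

## 4 `Meta-ARVDM` in Block Form

`Meta-ARVDM` denoises a window of $w$ frames and emits $\Delta$ of them per step. Its boundary, circularity and constant-pace requirements force frame $j$ of the window to start each step at level $a\lceil j/\Delta\rceil$. Here $q=w/\Delta$ is an integer and $a=T/q$. The following description therefore covers the whole framework. Outpainting has $q=1$, and FIFO-Diffusion has $q=w$.

We run $K$ steps, which involve $N=K+q-1$ blocks. Step $k$ occupies the interval $[(k-1)a,ka)$ of a global clock $r$. Define
$$\ell_i(r)=\min\{T,(ia-r)_+\},\qquad Z_i(r)=X_i^{\ell_i(r)},\qquad W_k(r)=Z_{k:k+q-1}(r).$$
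Thus $\ell_i(r)$ is the level of block $i$, and $W_k(r)$ is the true noisy window.

Every AR step uses the same grid of $M$ denoising steps, and $\lfloor r\rfloor$ denotes the last grid point not exceeding $r$. A block descends through the levels $T=t_{qM}>\dots>t_0=0$. Put $h_n=t_n-t_{n-1}$ and $h=\max_nh_n$.

Step $k$ has a reference set $\mathcal R_k\subseteq\{1,\dots,k-1\}$. The generated window $\hat W=Y_{k:k+q-1}(\cdot)$ follows the Euler–Maruyama scheme
$$\mathrm d\hat W(r)=\Big(\tfrac12\hat W(\lfloor r\rfloor)+s_\theta\big(\hat W(\lfloor r\rfloor),\lfloor r\rfloor,Y_{\mathcal R_k}\big)\Big)\mathrm dr+\mathrm d\beta(r),\tag{1}$$
and the emitted block is $Y_k=Y_k(ka)$. Blocks $i\ge q$ enter as independent standard Gaussians. The first $q-1$ blocks come from an initialization stage, whose error is
$$\mathrm{IE}=\mathrm{KL}\big(Z_{<q}(0)\,\|\,Y_{<q}(0)\big).$$

Finally, let
$$\texttt{Past}_k=X_{<k},\qquad\texttt{Input}_k=\big(X_{\mathcal R_k},W_k((k-1)a)\big),\qquad\texttt{Output}_k=W_k(ka).$$
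For a set $A$ of block indices, define
$$\mathrm{HF}_k(A)=I(\texttt{Output}_k;\texttt{Past}_k\mid\texttt{Input}_k,X_A).$$
Then $\mathrm{HF}_k(\emptyset)$ is the term $\mathrm{HF}_k$ of Wang et al. Their past also contains noisier copies of the blocks. These are obtained from $X_{<k}$ and $\texttt{Input}_k$ by adding independent noise, so they do not change its value.

## 5 Second-Order Error Analysis of AR-VDMs

The analysis has free parameters that do not affect the sampler: an integer $0\le m<q$, and sets $\mathcal R_k^+$ with $\mathcal R_k\subseteq\mathcal R_k^+\subseteq\{1,\dots,k-1\}$. Put
$$\tau=ma,\qquad A_k=\{k,\dots,k+m-1\},\qquad H_k=\{k+m,\dots,k+q-1\}.$$
During step $k$, the blocks in $A_k$ have level at most $\tau$.

**Assumption 1 (Second Moment).** $\mathbb E\|X_i\|^2\le B^2$ for all $i$.

This is weaker than the almost sure bound assumed by Wang et al.

**Assumption 2 (Smoothness of the Video).** For each $k\le K$ and each $r$ in step $k$, the following vectors are $L$-smooth:
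$$\big(X_{\mathcal R_k},W_k(r)\big),\qquad\big(X_{\mathcal R_k^+},W_k(r)\big),\qquad\big(X_{\mathcal R_k\cup A_k},Z_{H_k}(r)\big).$$

When $m=0$ and $\mathcal R_k^+=\mathcal R_k$, the proof uses only smoothness of the window given the references, as Wang et al. do. Otherwise we require smoothness jointly with the indicated clean blocks.

**Assumption 3 (Score Estimation Error).** Let $S^0(r)$ be the score of $W_k(r)$ given $X_{\mathcal R_k}$, evaluated at these variables. For each $k\le K$,
$$\frac1a\int_{(k-1)a}^{ka}\mathbb E\big\|S^0(\lfloor r\rfloor)-s_\theta\big(W_k(\lfloor r\rfloor),\lfloor r\rfloor,X_{\mathcal R_k}\big)\big\|^2\mathrm dr\le\epsilon_{\rm est}^2.$$

This condition is unchanged. In particular, the error is measured only under the true law.

**Assumption 4 (Lipschitz Network).** The network $s_\theta$ is $L$-Lipschitz in its first argument.

This condition is additional, and Theorem 2 shows that it cannot be dropped from the long-video KL bound. The dependence of the network on the references is unrestricted.

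**Theorem 1.** *Suppose that Assumptions 1–3 hold and $\max\{\tau,h\}\le1/(8L)$. Define*
$$\mathrm{NIE}=(D+B^2)e^{-T},\qquad\mathrm{SEE}=a\epsilon_{\rm est}^2,\qquad\mathrm{DE}=\sum_{n=1}^{qM}h_n^3\Big[DL^2\Big(L+\frac1{t_n}\Big)+B^2\Big],$$
$$\mathrm{HF}^{(m)}=\sum_{k=1}^K\big[\mathrm{HF}_k(A_k)+\mathrm{HF}_k(\mathcal R_k^+)\big]+NDL^2\tau^2\log\frac1{L\tau},$$
*where the last term is zero if $m=0$. Under Assumption 4,*
$$\mathrm{KL}(X_{1:K}\,\|\,Y_{1:K})\lesssim\mathrm{IE}+K(\mathrm{NIE}+\mathrm{SEE}+\mathrm{DE})+\mathrm{HF}^{(m)}.\tag{2}$$

*Suppose also that $\mathcal R_{k+1}\subseteq\mathcal R_k\cup\{k\}$ for all $k$. Then, under Assumption 4,*
$$\mathrm{KL}(X_K\,\|\,Y_K)\lesssim\mathrm{IE}+K(\mathrm{NIE}+\mathrm{SEE}+\mathrm{DE}).\tag{3}$$
*For the same reference sets, but without Assumption 4,*
$$\mathrm{TV}(X_{1:K},Y_{1:K})^2\lesssim\mathrm{IE}+K(\mathrm{NIE}+\mathrm{SEE}+\mathrm{DE}_0)+\mathrm{HF}^{(m)},\tag{4}$$
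*where $\mathrm{DE}_0=\sum_nh_n^2(DL^2+B^2h_n)$.*

Appendix B contains the proof. The terms NIE and SEE are those of Wang et al., and their bound on IE applies unchanged. Taking $m=0$ and $\mathcal R_k^+=\mathcal R_k$ recovers their forgetting term up to a factor of two.

**Effect of history forgetting.** The gain from $m\ge1$ can be expressed through the clean video alone. Define its Markov defect of order $n$ by
$$\mathrm{MD}_n=\sum_{l=1}^NI(X_l;X_{<l-n}\mid X_{l-n:l-1}).$$

**Corollary 1.** *Suppose $\mathcal R_k\supseteq\{k-p,\dots,k-1\}$ for some $p\ge0$, and choose $\mathcal R_k^+=\mathcal R_k\cup\{k-p-m,\dots,k-1\}$. Then*
$$\mathrm{HF}^{(m)}\le2\,\mathrm{MD}_{p+m}+NDL^2\tau^2\log\frac1{L\tau}.$$

Appendix B.3 proves this. For comparison, a sampler with $q=1$ that refers to the last $n$ blocks generates an order-$n$ Markov chain. By the chain rule, its KL error on $N$ blocks is at least $\mathrm{MD}_n$, for any network. A staggered window with $p$ references thus matches the best such sampler with $p+m$ references, up to a constant factor and the quadratic term. For an order-$m$ Markov video, only the quadratic term remains, even with no references.

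The mechanism is as follows. A forgotten block leaves a missing drift of size $\sqrt{DL}$ for a time $\tau$, which costs $DL\tau$ between path laws. The resulting displacement is only $\tau\sqrt{DL}$. It is also predictable, because the block that will be forgotten is being denoised alongside the affected block. Spreading the displacement over a time $1/L$ costs $DL^2\tau^2$.

**Effect of temporal degradation.** The discretization error of Wang et al. is $DL^2\sum_nh_n^2$ in our notation. In (2) and (3), its $n$-th summand is multiplied by $h_n(L+1/t_n)\le2$. The extra term $B^2h_n^3$ accounts for freezing the linear part of the drift. On a uniform grid,
$$\mathrm{DE}\lesssim h^2\big[DL^2(LT+\log(T/h))+B^2T\big],$$
compared with $DL^2Th$. Moreover, (3) covers sliding references and fixed anchor frames, whereas the earlier clip bound is stated for $\mathcal R_k=\emptyset$.

For example, take FIFO-Diffusion with $M=1$, $T=2\log w$ and $K\ge w$, on an order-$m$ Markov video. If $L$ and $B^2/d$ are bounded and the hypotheses of (2) hold, then
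$$\frac1K\mathrm{KL}(X_{1:K}\,\|\,Y_{1:K})\lesssim\frac{\mathrm{IE}}K+\mathrm{SEE}+\tilde O\Big(\frac{m^2d}{w^2}\Big).$$

The next result shows that neither the quadratic term nor Assumption 4 is an artifact of the proof.

**Theorem 2.** *Let $D$ be even, $L\ge2$, $1\le m<q$, $\tau\le1/(8L)$, $K\ge4q$ and $\mathcal R_k=\emptyset$. There is a stationary Gaussian video, Markov of order $m$, that satisfies Assumptions 1 and 2 with $B^2\le D$ and has*
$$\sum_{k=1}^K\mathrm{HF}_k\asymp KDL\tau.$$
*For this video, the following hold on every sufficiently fine uniform grid, with a fineness threshold independent of $D$.*

*(a) If $e^{-T}\le c(L\tau)^2$ for a small absolute constant $c$, then the sampler with exact scores satisfies*
$$KDL^2\tau^2\lesssim\mathrm{KL}(X_{1:K}\,\|\,Y_{1:K})\lesssim\mathrm{IE}+KDL^2\tau^2\log\frac1{L\tau}.$$

*(b) For every $\epsilon_{\rm est}>0$ and all sufficiently large $D$, some network satisfying Assumption 3 has*
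$$\mathrm{KL}(X_{1:K}\,\|\,Y_{1:K})\gtrsim KDL\tau.$$

Appendix C contains the proof. By (a), the conditional mutual information can overestimate the true error by an unbounded factor. This is consistent with the lower bound of Wang et al., which concerns the joint law of past, input and output, including the noisy variables. Taking $L\tau$ small and $T$ large in (b) shows that (2) is false without Assumption 4.

## 6 Conclusion

In a staggered window, lightly noised frames serve as clean memory up to an error that is quadratic in their noise level. This rate is optimal up to one logarithm. The improvement requires smoothness jointly with neighbouring clean frames and, for KL divergence, regularity of the network. It does not reduce forgetting when $q=1$, and the clip bound still grows linearly in $K$. We do not know whether the logarithm in $\mathrm{HF}^{(m)}$ can be removed.

## Appendix A. Notation

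Block $i$ is active on $\Lambda_i=[(i-q)_+a,\,ia]$, an interval of length $\lambda_i=\min\{i,q\}a$. We extend the grid periodically beyond $Ka$. Let
$$\texttt{Fut}_k=(X_i^T)_{k+q\le i\le N},\qquad\mathcal F_r=\sigma\big(X_i^t:\ i\le N,\ \ell_i(r)\le t\le T\big).$$
In particular, $\mathcal F_0$ already contains every block at level $T$. By the Markov property, conditioning a quantity at clock $r$ or later on $\mathcal F_r$ is the same as conditioning it on $Z_{1:N}(r)$. During step $k$, this vector is $(X_{<k},W_k(r),\texttt{Fut}_k)$.

For an active block, put
$$\Xi_i(r)=\frac{e^{-\ell_i(r)/2}X_i-Z_i(r)}{1-e^{-\ell_i(r)}}.$$
Let $H$ be a subset of the window, and let $C$ be a collection of clean or level-$T$ blocks with indices outside $H$. By Tweedie's formula, the score of $Z_H(r)$ given $C$ is
$$S_H[C](r)=\mathbb E[\Xi_H(r)\mid C,Z_H(r)].$$
We use five such scores during step $k$. Subscripts on them select blocks.

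| Symbol | $H$ | $C$ |
|---|---|---|
| $S^0$ | whole window | $X_{\mathcal R_k}$ |
| $S^+$ | whole window | $X_{\mathcal R_k^+}$ |
| $S$ | whole window | $X_{<k},\ \texttt{Fut}_k$ |
| $S^A$ | $H_k$ | $X_{\mathcal R_k\cup A_k}$ |
| $S^{A*}$ | $H_k$ | $X_{<k+m},\ \texttt{Fut}_k$ |

## Appendix B. Proof of Theorem 1

The standard lemmas used below are collected in Appendix D. The propositions are proved in Appendix E.

### B.1 Proof of Eqn. (2)

We may assume that the right-hand side is finite. The argument has five steps.

- Reduce the KL divergence to a control cost.
- Bound the discretization and score errors.
- Bound the forgetting of blocks above level $\tau$.
- Compensate the forgetting of blocks below level $\tau$.
- Remove the future blocks and conclude.

**Step 1: Reducing the KL divergence to a control cost.**

During step $k$, put $b(r)=\frac12W_k(r)+S(r)$. By Lemma 1, $\mathrm dW_k=b\,\mathrm dr+\mathrm d\beta$ for an $\mathcal F$-Brownian motion $\beta$. Define the drift error
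$$e(r)=b(r)-\tfrac12W_k(\lfloor r\rfloor)-s_\theta\big(W_k(\lfloor r\rfloor),\lfloor r\rfloor,X_{\mathcal R_k}\big),$$
and set $e(r)=0$ for $r\ge Ka$.

A *shift* of block $i$ is an adapted, absolutely continuous process $U_i$ on $\Lambda_i$ that vanishes at both endpoints. For an $\mathbb R^D$-valued process $u$, define
$$\mathcal C_i(u)=\inf_{U_i}\ \mathbb E\int_{\Lambda_i}\Big(\|u(r)+\dot U_i(r)\|^2+L^2\|U_i(\lfloor r\rfloor)\|^2\Big)\mathrm dr.$$
Choosing $U_i=0$, or adding two shifts, gives
$$\mathcal C_i(u)\le\mathbb E\int_{\Lambda_i}\|u\|^2\mathrm dr,\qquad\mathcal C_i(u+u')\le2\mathcal C_i(u)+2\mathcal C_i(u').\tag{5}$$

Fix a shift for each block, extended by zero outside $\Lambda_i$. The process $Z+U$ starts at $Z(0)$, and its finished blocks are exactly the $X_i$. Hence it solves (1) with references $X_{\mathcal R_k}$ and driving path $\beta+\int v\,\mathrm dr$, where Assumption 4 gives
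$$\|v(r)\|\le\|e(r)+\dot U(r)\|+(L+\tfrac12)\|U(\lfloor r\rfloor)\|.$$

The output of (1) is a measurable function of the initial values of the $N$ blocks and the driving path. By the chain rule and Lemma 4, the KL divergence between the initial values is at most $\mathrm{IE}+K\,\mathrm{NIE}$. Data processing and Lemma 2 now yield
$$\mathrm{KL}(X_{1:K}\,\|\,Y_{1:K})\lesssim\mathrm{IE}+K\,\mathrm{NIE}+\sum_{i=1}^N\mathcal C_i(e_i).\tag{6}$$

We split $e=e^1+e^2+e^3+e^4$, where
$$e^1=b(r)-\mathbb E[b(r)\mid\mathcal F_{\lfloor r\rfloor}],\qquad e^2=\mathbb E[b(r)\mid\mathcal F_{\lfloor r\rfloor}]-b(\lfloor r\rfloor),$$
$$e^3=(S^0-s_\theta)(\lfloor r\rfloor),\qquad e^4=(S-S^0)(\lfloor r\rfloor).$$
Two estimates will be used repeatedly.

**Proposition 1 (Predictability).** *Let $V'$ be an $L$-smooth vector of blocks. Obtain $V$ by running the forward process independently on each block, for times at most $\delta\le1/(4L)$. Given $V$, the blocks of $V'$ that were moved have a $(2\delta)^{-1}$-strongly log-concave law. Moreover, every $2L$-Lipschitz map $g$ into $\mathbb R^D$ satisfies*
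$$\mathbb E\big\|g(V')-\mathbb E[g(V')\mid V]\big\|^2\le8DL^2\delta.$$
*Smoothness and Lipschitz continuity are needed only in the moved blocks.*

This bound does not depend on the number of blocks in $V'$.

**Proposition 2 (Information on the Grid).** *Let $H$ and $C\subseteq C'$ be as in Appendix A. Suppose that $Z_H(r)$ given $C$ is $L$-smooth throughout step $k$. Then $G(r)=\mathbb E\|S_H[C'](r)-S_H[C](r)\|^2$ satisfies*
$$\int_{(k-1)a}^{ka}\big(G(r)+G(\lfloor r\rfloor)\big)\mathrm dr\le10\,I\big(Z_H(ka);C'\mid C,Z_H((k-1)a)\big).$$

For the pairs $(S,S^+)$ and $(S^{A*},S^A)$, the mutual information on the right equals, respectively,
$$I_k^+=I(\texttt{Output}_k;\texttt{Past}_k,\texttt{Fut}_k\mid\texttt{Input}_k,X_{\mathcal R_k^+}),$$
$$I_k^A=I(\texttt{Output}_k;\texttt{Past}_k,\texttt{Fut}_k\mid\texttt{Input}_k,X_{A_k}).$$
The second identification holds because, given $X_{A_k}$, the noisy copies of these blocks are independent of all the other blocks and their copies.

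**Step 2: Bounding the discretization and score errors.**

Let $\Lambda_{i,n}$ be the grid interval in which block $i$ moves from level $t_n$ to $t_{n-1}$. Each AR step contains exactly one such interval for every $n\in\{1,\dots,qM\}$.

**Proposition 3 (Centered Errors).** *If $u$ is adapted and $\mathbb E[u(r)\mid\mathcal F_{\lfloor r\rfloor}]=0$, then*
$$\mathcal C_i(u)\lesssim\sum_nh_n\Big(L+\frac1{t_n}\Big)\,\mathbb E\int_{\Lambda_{i,n}}\|u\|^2\mathrm dr.$$

Write $b_i=(\frac12Z_i+S_i^+)+(S_i-S_i^+)$. The first part is a $2L$-Lipschitz function of $(X_{\mathcal R_k^+},W_k(r))$. For $r\in\Lambda_{i,n}$, Proposition 1 therefore gives
$$\mathbb E\|e_i^1(r)\|^2\lesssim DL^2h_n+\mathbb E\|S_i(r)-S_i^+(r)\|^2.\tag{7}$$

With $\delta=r-\lfloor r\rfloor$, Lemma 1 gives
$$e_i^2(r)=\tfrac12(e^{\delta/2}-1)Z_i(\lfloor r\rfloor)+\big(\cosh(\delta/2)-1\big)S_i(\lfloor r\rfloor).$$
We have $\mathbb E\|Z_i\|^2\le D+B^2$. Jensen's inequality gives $\mathbb E\|S_i(\lfloor r\rfloor)\|^2\le D/(1-e^{-t_n})\le2D/h_n$. Hence
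$$\mathbb E\|e_i^2(r)\|^2\lesssim h_n^2(D+B^2).\tag{8}$$

Apply Propositions 3 and 2 to $e^1$, using $h_n(L+1/t_n)\le2$. Apply (5) to $e^2$ and $e^3$, using Assumption 3 for the latter. This yields
$$\sum_i\big[\mathcal C_i(e_i^1)+\mathcal C_i(e_i^2)+\mathcal C_i(e_i^3)\big]\lesssim K(\mathrm{DE}+\mathrm{SEE})+\sum_kI_k^+.\tag{9}$$

**Step 3: Bounding the forgetting of blocks above level $\tau$.**

Fix a clock time in step $k$, and write $H=H_k$. Adding $Z_{A_k}(r)$ to the conditioning changes neither $S^A$ nor $S^{A*}$. The tower property therefore gives
$$S_H=\mathbb E[S^{A*}\mid\mathcal F_r],\qquad S_H^0=\mathbb E[S^A\mid X_{\mathcal R_k},W_k(r)].$$
By Jensen's inequality and orthogonality,
$$\mathbb E\|S_H-S_H^0\|^2\le\mathbb E\|S^{A*}-S_H^0\|^2=\mathbb E\|S^{A*}-S^A\|^2+\mathbb E\|S^A-S_H^0\|^2.$$

By Assumption 2, $S^A$ is $L$-Lipschitz in $X_{A_k}$. Replacing each $X_j$, $j\in A_k$, by $e^{\ell_j(r)/2}Z_j(r)$ gives a predictor of $S^A$ from $(X_{\mathcal R_k},W_k(r))$. The best such predictor is $S_H^0$, so
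$$\mathbb E\|S^A-S_H^0\|^2\le L^2D\sum_{j\in A_k}(e^{\ell_j(r)}-1)\le2DL^2m\tau.$$
Since $ma=\tau$, Proposition 2 gives
$$\int_{(k-1)a}^{ka}\mathbb E\|e^4_{H_k}(r)\|^2\mathrm dr\lesssim I_k^A+DL^2\tau^2.\tag{10}$$
We charge this part of $e^4$ directly through (5).

**Step 4: Compensating the forgetting of blocks below level $\tau$.**

Block $i$ belongs to $A_k$ exactly when the clock lies in $\Lambda_i\cap[ia-\tau,ia)$. On this interval, and for $r<Ka$, write
$$e_i^4=(S_i-S_i^+)(\lfloor r\rfloor)+u_i(r),\qquad u_i(r)=(S_i^+-S_i^0)(\lfloor r\rfloor).$$
Set $u_i=0$ elsewhere. By (5) and Proposition 2, the first summand has total cost $\lesssim\sum_kI_k^+$. The next result handles $u_i$.

**Proposition 4 (Compensation in Advance).** *Let $0<\tau\le1/(8L)$, and let $u$ be supported in $\Lambda_i\cap[ia-\tau,ia]$. Suppose that $\mathbb E\|u(r)\|^2\lesssim DL$ for all $r$, and that*
$$\mathbb E\big\|u(r)-\mathbb E[u(r)\mid\mathcal F_{ia-\delta}]\big\|^2\lesssim DL^2\delta\qquad\text{whenever }2\tau\le\delta\le\min\Big\{\lambda_i,\frac1{4L}\Big\}.$$
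*Then*
$$\mathcal C_i(u)\lesssim DL^2\tau^2\log\frac1{L\tau}+\frac{DL\tau^2}{\max\{\tau,\lambda_i\}}.$$

The first hypothesis holds for $u_i$ by Lemma 3(b), applied to block $i$ conditionally on the other blocks. For the second, each of $S_i^+(\lfloor r\rfloor)$ and $S_i^0(\lfloor r\rfloor)$ is an $L$-Lipschitz function of an $L$-smooth vector of blocks. The same blocks at clock $ia-\delta$ are $\mathcal F_{ia-\delta}$-measurable, including those that have not yet entered the window. Their levels are higher by at most $\delta$, so Proposition 1 applies.

It remains to sum the last term of Proposition 4. A block with $\lambda_i\ge1/L$ contributes at most $DL^2\tau^2$. The other blocks have $\lambda_i=ia$, since $T\ge1/L$, and
$$\sum_{i<1/(La)}\frac1{a\max\{m,i\}}\le\frac1a\Big(1+\log\frac1{L\tau}\Big).$$
Since $1/a=q/T\le N$, we obtain
$$\sum_i\mathcal C_i(u_i)\lesssim NDL^2\tau^2\log\frac1{L\tau}.\tag{11}$$

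**Step 5: Removing the future blocks and concluding.**

For $\mu\in\{0,m\}$, put
$$\Gamma_k=\big(X_{<k+\mu},W_k((k-1)a)\big),\qquad\Gamma_k'=\big(X_{<k+\mu+1},W_k(ka)\big).$$
By the chain rule, $I(\texttt{Output}_k;\texttt{Fut}_k\mid\Gamma_k)$ equals $I_k^+-\mathrm{HF}_k(\mathcal R_k^+)$ when $\mu=0$. It equals $I_k^A-\mathrm{HF}_k(A_k)$ when $\mu=m$.

Let $\psi_k=I(\texttt{Fut}_k;\Gamma_k)$, which is finite by Lemma 4. The input window is an independently noised copy of the output window. Also, $\Gamma_{k+1}$ consists of $\Gamma_k'$ and $X_{k+q}^T$. Therefore, for $k<K$,
$$\begin{aligned}I(\texttt{Output}_k;\texttt{Fut}_k\mid\Gamma_k)&\le I(\texttt{Fut}_k;\Gamma_k')-\psi_k\\&\le I(X_{k+q}^T;\Gamma_k')+\psi_{k+1}-\psi_k\\&\le\mathrm{NIE}+\psi_{k+1}-\psi_k,\end{aligned}$$
where the last line uses Lemma 4. Since $\texttt{Fut}_K$ is empty, the sum over $k\le K$ is at most $K\,\mathrm{NIE}$. Combining this with (5), (6) and (9)–(11) proves (2). ∎

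### B.2 Proof of Eqns. (3) and (4)

**Step 1: Constructing the exact window chain.**

Start from the true law of $Z_{<q}(0)$. In step $k$, draw the entering block from its true conditional law given the references and the other window blocks. Then draw the window path from its true conditional law given $\texttt{Input}_k$. Call the emitted blocks $X_k^*$.

Since $\mathcal R_{k+1}\subseteq\mathcal R_k\cup\{k\}$, everything carried into step $k+1$ is a function of the references and output of step $k$. By induction, the references and window path of each step have their true joint law. In particular, $X_K^*$ has the law of $X_K$.

**Step 2: Comparing the chain with the sampler.**

In its own filtration, the chain has drift $\frac12W_k+S^0$. Steps 1 and 2 of Section B.1 apply to it with $S=S^+=S^0$. Thus $e^4=0$, and the last term of (7) vanishes.

The only change is that entering blocks are revealed one at a time. We therefore apply the chain rule alternately to the entering block and the driving path of each step. By convexity, each conditional KL divergence can only increase when we condition on the chain's whole past. Each entering block then costs at most NIE by Lemma 4, and each driving path is bounded by Lemma 2. This gives
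$$\mathrm{KL}(X^*_{1:K}\,\|\,Y_{1:K})\lesssim\mathrm{IE}+K(\mathrm{NIE}+\mathrm{SEE}+\mathrm{DE}).\tag{12}$$
Data processing proves (3).

If we take $U=0$ instead, Assumption 4 is never used. Then (7) and (8) give (12) with $\mathrm{DE}_0$ in place of DE.

**Step 3: Passing to total variation.**

Let $Y^\circ$ be the sampler with exact initialization, exact scores $S^0$, and a uniform grid. It satisfies Assumption 4 by Assumption 2. For the first $K$ blocks, the triangle and Pinsker inequalities give
$$\mathrm{TV}(X,Y)^2\lesssim\mathrm{KL}(X\,\|\,Y^\circ)+\mathrm{KL}(X^*\,\|\,Y^\circ)+\mathrm{KL}(X^*\,\|\,Y).$$
Bound these terms by (2), by (12), and by the version of (12) with $U=0$, respectively. Letting the mesh of $Y^\circ$ tend to zero proves (4). ∎

### B.3 Proof of Corollary 1

Put $n=p+m$ and $\mu_l=I(X_l;X_{<l-n}\mid X_{l-n:l-1})$. Write $V_k=W_k((k-1)a)$ and $O_k=W_k(ka)$. For the terms $\mathrm{HF}_k(A_k)$, take $j=k-p-1$. For the terms $\mathrm{HF}_k(\mathcal R_k^+)$, take $j=k-n-1$. In both cases $j+1\le k\le j+n+1$.

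By the chain rule, removing references with index at most $j$ from the conditioning can only increase the term. Each term is therefore at most
$$c_k=I(X_{\le j};O_k\mid X_{j+1:j+n},V_k)=I(X_{\le j};O_k\mid X_{j+1:j+n})-\phi_k,$$
where $\phi_k=I(X_{\le j};V_k\mid X_{j+1:j+n})$. The equality holds because $V_k$ is an independently noised copy of $O_k$. The quantity $\phi_k$ is finite because all levels in $V_k$ are positive.

For $k<K$, the output $O_k$ is a function of $(X_{j+1:j+n+1},V_{k+1})$. Hence
$$c_k+\phi_k\le\mu_{j+n+1}+I(X_{\le j};V_{k+1}\mid X_{j+1:j+n+1})\le\mu_{j+n+1}+\phi_{k+1}.$$
For $k=K$, data processing and the chain rule give
$$c_K+\phi_K\le\sum_{l=j+n+1}^NI(X_{\le j};X_l\mid X_{j+1:l-1})\le\sum_{l=j+n+1}^N\mu_l.$$
Each $\mu_l$ occurs at most once in these bounds. Summing gives $\sum_kc_k\le\mathrm{MD}_n$ in both cases. ∎

## Appendix C. Proof of Theorem 2

**Step 1: Constructing the video.**

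Put $n=D/2$ and $\sigma^2=2/L$. Split each block into halves $X_i=(X_i',X_i'')$. Let the pairs $(X_i'',X_{i+m}')$, $i\in\mathbb Z$, be independent. Each pair consists of $n$ independent centered Gaussian coordinates with covariance
$$\sigma^2\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}.$$
We keep the blocks with $i\ge1$. This video is stationary and Markov of order $m$. Its covariance is at least $I/L$, and this property survives marginalization and noising. Assumptions 1 and 2 follow.

The squared correlation between a coordinate and its level-$\tau$ copy is
$$\vartheta=\frac1{1+L(e^\tau-1)/2},\qquad\text{so}\qquad\frac{L\tau}3\le1-\vartheta\le L\tau.$$
Pair $i$ contributes to $\mathrm{HF}_k$ only for $i<k\le i+m$. These contributions telescope to
$$I(X_i'';X_{i+m}')-I\big(X_i'';(X_{i+m}')^\tau\big)=\frac n2\log\Big(1+\frac{1-\vartheta}3\Big)\asymp DL\tau.$$
Thus $\sum_k\mathrm{HF}_k\asymp KDL\tau$.

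The exact window score separates across pairs. The pairs with $q\le i\le K-m$ are therefore generated independently of each other and of the initialization. There are at least $K/2$ of them, so it suffices to bound the KL divergence of one such pair from below.

**Step 2: Proving part (a).**

The upper bound follows from (2) and Corollary 1, since $\mathrm{MD}_m=0$ and $\mathrm{DE}\to0$ with the mesh.

For the lower bound, consider one coordinate of the pair. The sampler is a linear Gaussian recursion. As the mesh tends to zero, its covariance converges to that of the corresponding linear SDE.

Suppose first that the pair has its true law when its second member enters the window. At clock $ia$ it then still has its true law, at levels $(0,\tau)$. Afterwards, the second member is drawn from its posterior given its own level-$\tau$ value alone. The output covariance is therefore
$$\sigma^2\begin{pmatrix}1&\vartheta/2\\\vartheta/2&1\end{pmatrix}.\tag{13}$$

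In the actual sampler, both members enter as standard Gaussians. When the second enters, the true covariance $\Sigma$ is at least $I/2$, and the actual covariance differs from it by $O(e^{-T})$ in each entry. For the first member this holds because its initial variance error is multiplied by a squared regression coefficient, which is at most one.

The output is a linear map $\Phi$ of this state plus independent noise, and $\Phi\Sigma\Phi^\top\preceq2\sigma^2I$. So (13) changes by only $O(\sigma^2e^{-T})$. If $c$ is small, the output covariance divided by $\sigma^2$ has eigenvalues in $[1/4,2]$, and its off-diagonal entry differs from $1/2$ by $\gtrsim L\tau$. The Gaussian KL formula gives $\gtrsim L^2\tau^2$ per coordinate. Summing over coordinates and pairs proves (a).

**Step 3: Proving part (b).**

Let $\zeta$ be the state of the pair at the last grid point of step $i$. With exact scores, its final output is $(\mu_1+\eta_1,\mu_2+\eta_2)$, where $\mu_1,\mu_2$ are coordinatewise linear functions of $\zeta$. The noises $\eta_1,\eta_2$ are independent centered isotropic Gaussians, independent of $\zeta$. Their coordinate variances are $h\le\tau$ and at most $h+\tau\le2\tau$. The second bound holds because every later Euler multiplier lies in $(0,1)$.

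Put $\gamma=\sigma^2(1-\vartheta)/2\in[\tau/3,\tau]$. Under the true law of $\zeta$, as the mesh tends to zero,
$$\tfrac1n\mathbb E\|\mu_1\|^2\to\sigma^2,\qquad\tfrac1n\mathbb E\|\mu_2\|^2\to\sigma^2\vartheta,\qquad\tfrac1n\mathbb E\langle\mu_1,\mu_2\rangle\to\tfrac{\sigma^2}2-\gamma.$$
Call $\zeta$ *typical* if
$$\max\{\|\mu_1\|^2,\|\mu_2\|^2\}\le2n\sigma^2\qquad\text{and}\qquad\langle\mu_1,\mu_2\rangle\le n\Big(\frac{\sigma^2}2-\frac{3\gamma}4\Big).$$
Fix a sufficiently fine grid. By Bernstein's inequality, the true probability that $\zeta$ is atypical decays exponentially in $n$.

On atypical $\zeta$, change the network's output for the first member so that its final conditional mean is $(n,0,\dots,0)$. Make this change in every AR step. The change has a fourth moment polynomial in $n$. By Cauchy–Schwarz, the score error tends to zero as $n\to\infty$. The pairs remain independent.

Now consider the event
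$$E=\Big\{(y,y'):\ \|y\|^2\le2n\sigma^2,\ \ \langle y,y'\rangle\ge n\Big(\frac{\sigma^2}2-\frac\gamma4\Big)\Big\}.$$
Its true probability $P(E)$ tends to one. We bound its probability $Q(E)$ under the modified sampler by conditioning on $\zeta$.

If $\zeta$ is atypical and $n\ge8$, then $E$ requires a coordinate of $\eta_1$ to be at most $-n/2$. This has probability at most $e^{-n^2/(8h)}$.

If $\zeta$ is typical, then $E$ requires
$$\langle\mu_1,\eta_2\rangle+\langle\mu_2,\eta_1\rangle\ge n\gamma/4\qquad\text{or}\qquad\langle\eta_1,\eta_2\rangle\ge n\gamma/4.$$
The first variable is a centered Gaussian with variance at most $6n\sigma^2\tau$. Its tail probability is at most $e^{-c'nL\tau}$ for an absolute $c'>0$. The second event has probability at most $e^{-c'n}$ by Bernstein's inequality.

Hence $Q(E)\le2e^{-c'nL\tau}$ for large $n$. By data processing, the KL divergence of the pair is at least
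$$P(E)\log\frac1{Q(E)}-\log2\gtrsim DL\tau.$$
Summing over the pairs proves (b). ∎

## Appendix D. Supporting Lemmas

**Lemma 1 (Time reversal; Haussmann and Pardoux, 1986; see also Benton et al., 2024).** *Let $H$ and $C$ be as in Appendix A. Within an AR step,*
$$\mathrm dZ_H=\big(\tfrac12Z_H+S_H[C]\big)\mathrm dr+\mathrm d\beta,$$
*where $\beta$ is a Brownian motion in the filtration generated by $C$ and $Z_H$. If $r$ and $r+\delta$ lie in that step, then*
$$\mathbb E\big[S_H[C](r+\delta)\mid C,Z_H(r)\big]=e^{-\delta/2}S_H[C](r),$$
$$\mathbb E\big[Z_H(r+\delta)\mid C,Z_H(r)\big]=e^{\delta/2}\big(Z_H(r)+(1-e^{-\delta})S_H[C](r)\big).$$

The SDE extends to the end of the step because $\mathbb E\|\Xi_i\|\le\sqrt{D/(1-e^{-\ell_i})}$ is integrable at level zero.

**Lemma 2 (Lehec, 2013, Proposition 1, applied conditionally).** *If $\beta$ is an $\mathcal F$-Brownian motion and $v$ is progressively measurable, then*
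$$\mathbb E\,\mathrm{KL}\Big(\mathrm{Law}\big(\beta+{\textstyle\int}v\,\mathrm dr\mid\mathcal F_0\big)\,\Big\|\,\text{Wiener measure}\Big)\le\frac12\mathbb E\int\|v\|^2\mathrm dr.$$

**Lemma 3 (Functional inequalities).**

*(a) (Bakry et al., 2014.) If $\nu$ is $\kappa$-strongly log-concave, then $\mathrm{Var}_\nu(f)\le\kappa^{-1}\mathbb E_\nu\|\nabla f\|^2$, and*
$$\mathsf W_2^2(\nu',\nu)\le\frac2\kappa\mathrm{KL}(\nu'\|\nu)\le\frac1{\kappa^2}\mathbb E_{\nu'}\Big\|\nabla\log\frac{\mathrm d\nu'}{\mathrm d\nu}\Big\|^2,$$
*where $\mathsf W_2$ is the Wasserstein distance.*

*(b) (Chewi et al., 2024.) An $L$-smooth density $\pi$ on $\mathbb R^D$ satisfies $\mathbb E_\pi\|\nabla\log\pi\|^2\le DL$.*

**Lemma 4 (Noise initialization).** *If $V$ and $X_i^T$ are conditionally independent given $X_i$, then*
$$I(X_i^T;V)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_i^T\mid V)\,\|\,\mathcal N(0,I)\big)\le\mathrm{NIE}.$$

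*Proof.* The middle expression exceeds the mutual information by $\mathrm{KL}(X_i^T\|\mathcal N(0,I))$. By convexity, it is largest when $V=X_i$. With $x=e^{-T}\le1/e$, it then equals
$$\tfrac12\big[D(-x-\log(1-x))+x\,\mathbb E\|X_i\|^2\big]\le(D+B^2)x.\qquad∎$$

## Appendix E. Proof of Supporting Propositions

### E.1 Proof of Proposition 1

The blocks that were not moved are known given $V$. The conditional density of the others is proportional to the density of $V'$ times Gaussian likelihoods. A block moved for time $\delta'\le\delta$ contributes curvature $1/(e^{\delta'}-1)\ge1/\delta-1/2$. The conditional law is therefore strongly log-concave, with constant at least
$$\frac1\delta-\frac12-L\ge\frac1{2\delta}.$$

The Jacobian of $g$ has $D$ rows and operator norm at most $2L$. Its squared Frobenius norm is thus at most $4DL^2$. Apply the variance inequality of Lemma 3(a) to each coordinate of $g$ and sum. ∎

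### E.2 Proof of Proposition 2

By de Bruijn's identity, the conditional differential entropy of $Z_H$ given $C$ has derivative $\frac12\mathbb E\|S_H[C]\|^2-\frac12D|H|$ in the noise level. The same holds for $C'$. The tower property gives $G=\mathbb E\|S_H[C']\|^2-\mathbb E\|S_H[C]\|^2$, so
$$\frac{\mathrm d}{\mathrm dr}I(C';Z_H(r)\mid C)=\frac12G(r).$$
Integrate up to $r<ka$, apply data processing, and let $r\uparrow ka$. This gives
$$\frac12\int_{(k-1)a}^{ka}G(r)\,\mathrm dr\le I(C';Z_H(ka)\mid C)-I(C';Z_H((k-1)a)\mid C).$$
By the Markov property, the right side is the mutual information in the statement.

It remains to show that $G(\lfloor r\rfloor)\le4G(r)$. Related inequalities for relative Fisher information appear in Wibisono (2025). Let $\delta=r-\lfloor r\rfloor>0$. Let $\nu$ and $\nu'$ be the laws of $Z_H(r)$ given $(C,Z_H(\lfloor r\rfloor))$ and $(C',Z_H(\lfloor r\rfloor))$, respectively.

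By Lemma 1, the score difference at $\lfloor r\rfloor$ is the difference of the means of $\nu'$ and $\nu$, divided by $2\sinh(\delta/2)\ge\delta$. By Proposition 1, $\nu$ is $(2\delta)^{-1}$-strongly log-concave. The Gaussian likelihoods cancel in $\mathrm d\nu'/\mathrm d\nu$, so its logarithmic gradient is the score difference at $r$. Lemma 3(a) now gives
$$G(\lfloor r\rfloor)\le\delta^{-2}\,\mathbb E\,\mathsf W_2^2(\nu',\nu)\le\delta^{-2}(2\delta)^2G(r)=4G(r).\qquad∎$$

### E.3 Proof of Proposition 3

On intervals with $h_n\ge t_n/2$, the first inequality of (5) already gives the claim. By the second inequality of (5), we may therefore assume that $u$ is supported on intervals with $t_{n-1}>t_n/2$.

For each such interval, put
$$\eta_n=\int_{\Lambda_{i,n}}u\,\mathrm dr,\qquad\delta_n=\min\{t_{n-1},1/L\}.$$
Define a shift that is zero before $\Lambda_{i,n}$, has derivative $-u$ on $\Lambda_{i,n}$, and then returns linearly from $-\eta_n$ to zero in time $\delta_n$. It is adapted and vanishes by clock $ia$. Let $U$ be the sum of these shifts.

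Both $u(r)+\dot U(r)$ and $U(\lfloor r\rfloor)$ are deterministic linear combinations of the $\eta_n$, which are orthogonal martingale differences. In the first, $\eta_n$ has coefficient $1/\delta_n$ for a time $\delta_n$. In the second, its coefficient has magnitude at most one, and is nonzero for a time at most $\delta_n+h\le2/L$. Hence
$$\mathcal C_i(u)\le\sum_n\Big(\frac1{\delta_n}+2L\Big)\mathbb E\|\eta_n\|^2.$$
Finally, $1/\delta_n\le L+2/t_n$ and $\mathbb E\|\eta_n\|^2\le h_n\mathbb E\int_{\Lambda_{i,n}}\|u\|^2\mathrm dr$. ∎

### E.4 Proof of Proposition 4

If $\lambda_i<2\tau$, then (5) gives $\mathcal C_i(u)\lesssim DL\tau$, which suffices.

Otherwise, put $f=ia$ and $\delta_j=2^j\tau$. Let $J\ge1$ be the largest integer with $\delta_J\le\min\{\lambda_i,1/(4L)\}$. Define the total displacement and its forecasts by
$$P=\int u\,\mathrm dr,\qquad P_j=\mathbb E[P\mid\mathcal F_{f-\delta_j}]\quad(1\le j\le J),\qquad P_{J+1}=0.$$
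The hypotheses give $\mathbb E\|P_j\|^2\lesssim DL\tau^2$. For $j<J$, they also give
$$\mathbb E\|P_j-P_{j+1}\|^2\le\mathbb E\|P-P_{j+1}\|^2\lesssim DL^2\tau^2\delta_{j+1}.$$

Construct $U$ as follows.

- Before $f-\delta_J$, set $U=0$.
- For $j=J,\dots,1$, move linearly from $P_{j+1}$ to $P_j$ on $[f-\delta_j,f-\delta_{j-1}]$. This interval has length $\delta_{j-1}$, and both values are known at its start.
- On $[f-\tau,f]$, set $\dot U(r)=-\mathbb E[u(r)\mid\mathcal F_{f-2\tau}]$.

The last derivative integrates to $-P_1$, so $U(f)=0$ and $U$ is a shift. Also, $\mathbb E\|U(r)\|^2\lesssim DL\tau^2$ throughout. On the last interval, the hypothesis with $\delta=2\tau$ gives $\mathbb E\|u+\dot U\|^2\lesssim DL^2\tau$. Therefore
$$\mathcal C_i(u)\lesssim DL^2\tau^2+\sum_{j=1}^{J-1}DL^2\tau^2\,\frac{\delta_{j+1}}{\delta_{j-1}}+\frac{DL\tau^2}{\delta_{J-1}}+L^2\delta_J\cdot DL\tau^2.$$
Here $\delta_{j+1}/\delta_{j-1}=4$, $J\lesssim\log\frac1{L\tau}$ and $\delta_J\le1/(4L)$. The maximality of $J$ gives $1/\delta_{J-1}\lesssim L+1/\lambda_i$. Substituting these bounds proves the proposition. ∎
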